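# List-Decodable Covariance Estimation from Few Samples: The Sample–Time Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Ivkov and Kothari showed how to list-decode the mean and covariance of a $d$-dimensional Gaussian when an adversary replaces all but an $\alpha$ fraction of the sample. Their algorithm needs $d^{\mathrm{poly}(1/\alpha)}$ samples and returns $2^{\mathrm{poly}(1/\alpha)}$ candidates. We give an algorithm for every sample size down to $d^{1+\epsilon}$, together with a low-degree lower bound that matches its tradeoff between samples and time.

Fix $\alpha$, and let $m=\pi/(2\alpha^2)+O(1)$ be the least even integer with $m!!/(m+1)!!<\alpha$. For every $1<a\le m$, the algorithm uses $\tilde O(d^a)$ samples and time $\exp(\tilde O(d^{(m-a)/(m-1)}))$. At $a=m$ the time is polynomial. It returns at most $\lfloor 1/\alpha\rfloor$ candidates, one of which has dimension-independent Mahalanobis and multiplicative spectral error. For $a\ge2$ its relative Frobenius error is also dimension-independent, which for Gaussians bounds the total variation distance away from $1$. The algorithm works for every anti-concentrated distribution with a Poincaré inequality, and hence for every log-concave distribution. The lower bound matches along the whole curve, up to logarithmic factors, for all $\alpha$ outside a discrete set of thresholds.

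## 1 Introduction

How much data does an algorithm need to find the shape of a distribution that accounts for only a small part of its input? How much of that data can be exchanged for running time?

When most points are outliers, the most one can ask for is a short list containing a good estimate [BBV08, CSV17]. For covariance estimation, the difficult requirement is a two-sided multiplicative guarantee. The algorithm must discover every direction in which the inliers are much thinner than the data as a whole.

Ivkov and Kothari [IK22] gave the first algorithm that does this in polynomial time for fixed $\alpha$. Their main theorem uses $n\ge d^{\tilde O(1/\alpha^6)}$ samples and time $n^{\tilde O(1/\alpha^{12})}$, and outputs a list of size $2^{\mathrm{poly}(1/\alpha)}$. Statistically, a fixed polynomial number of samples suffices for every fixed $\alpha$. Statistical query lower bounds suggest that polynomial time requires a sample exponent growing with $1/\alpha$ [DKS17, DKPPS21, DKRS24]. For small $\alpha$, we know of no previous algorithm that obtains the multiplicative guarantee from, say, $d^3$ samples in time $2^{o(d)}$.

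**This Work.** We give one algorithm that covers the range from nearly linear sample size to polynomial running time. We also show that low-degree tests cannot improve its exponent anywhere in this range.

### 1.1 Our Results

We use the contamination model and the three error measures of [IK22].

**Definition 1.1 (Strong contamination).** Let $x_1,\dots,x_n$ be i.i.d. from $D$. A *$(1-\alpha)$-corrupted sample* is any sequence $y_1,\dots,y_n$, chosen after seeing the $x_i$, with $y_i=x_i$ for at least $\alpha n$ indices.

**Definition 1.2 (Accuracy).** Let $D$ have mean $\mu_*$ and covariance $\Sigma_*$. A pair $(\hat\mu,\hat\Sigma)$ is *$(\Delta,F)$-accurate* if

1. $\langle\hat\mu-\mu_*,v\rangle^2\le\Delta\, v^\top\Sigma_*v$ for all $v$;
2. $\Sigma_*/\Delta\preceq\hat\Sigma\preceq\Delta\Sigma_*$;
3. $\|\Sigma_*^{\dagger/2}(\hat\Sigma-\Sigma_*)\Sigma_*^{\dagger/2}\|_F\le F$.

For Gaussians and $\Delta\geq 2$, $(\Delta,\Delta)$-accuracy implies total variation distance at most $1-\exp(-\Delta^{O(1)})$ [BK20, Prop. A.1].

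**Definition 1.3 (Regular distributions).** Let $C\ge4$. A distribution on $\mathbb R^d$ is *$C$-regular* if it is the law of $\mu_*+Az$, where $z\in\mathbb R^{d_0}$, $d_0\le d$, has mean zero and covariance $I$, and

1. $\operatorname{Var}f(z)\le C\,\mathbb E|\nabla f(z)|^2$ for all locally Lipschitz $f$;
2. $\Pr[|\langle u,z\rangle-t|\le\delta]\le C\delta$ for all unit $u$, $t\in\mathbb R$ and $\delta>0$.

Gaussians are $4$-regular. All log-concave distributions are $C$-regular for one universal $C$. Condition 1 is the recently proved KLS conjecture [BKL26]. Condition 2 holds because isotropic log-concave densities on $\mathbb R$ are at most $1$ [LV07].

**Main Result.** For even $m\ge 0$ define
$$\lambda_m=\frac{m!!}{(m+1)!!},\qquad\text{so that}\quad \lambda_0=1,\ \ \lambda_2=\tfrac23,\ \ \lambda_4=\tfrac8{15},\ \dots$$

**Theorem 1.4.** Let $m\ge2$ be even, $\gamma>0$, $\lambda_m+\gamma\le\alpha\le1$ and $C\ge4$. There are constants $C_1=C_1(m,\gamma,C)$ and $\Delta=(Cm/\gamma)^{O(1)}$ such that the following holds for all integers $1\le\ell\le d/C_1$ and
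$$n\ \ge\ C_1\,\ell\,(d/\ell)^m\log d .$$
Given a $(1-\alpha)$-corrupted sample of size $n$ from a $C$-regular distribution, an algorithm running in time $n^{O(1)}(d/\ell)^{C_1\ell}$ outputs at most $1/(\alpha-\gamma)$ pairs. With probability at least $0.99$, one of them is
$$\Big(\Delta,\ \Delta\big(1+d\sqrt{(\log d)/n}\big)\Big)\text{-accurate.}$$
For Gaussians and $\ell=1$, the time is $C_1n^{O(1)}d^{O(m)}$, with absolute constants in the exponents.

Let $m(\alpha)$ be the least even $m$ with $\lambda_m<\alpha$. Wallis' inequalities $\frac{\pi}{2(m+2)}<\lambda_m^2<\frac\pi{2(m+1)}$ give $m(\alpha)=\pi/(2\alpha^2)+O(1)$. Taking $\gamma$ small and $\ell=\lceil d^{(m-a)/(m-1)}\rceil$ gives the following.

**Corollary 1.5.** Fix $\alpha\in(0,1)$, $C$, $m=m(\alpha)$ and $1<a\le m$, and let $d$ be large. From $O(d^a\log d)$ samples, in time $\exp(O(d^{(m-a)/(m-1)}\log d))$, one can compute at most $\lfloor1/\alpha\rfloor$ pairs such that, with probability $0.99$, one is $(O(1),O(1+d^{1-a/2}))$-accurate.

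Thus, for every fixed $\alpha$, the spectral and mean guarantees are available from $d^{1+\epsilon}$ samples in time $\exp(d^{1-\Omega(\epsilon\alpha^2)})$. The total variation guarantee is available from $\tilde O(d^2)$ samples in time $\exp(d^{1-\Omega(\alpha^2)})$. The list size is optimal, as an equal mixture of $\lfloor1/\alpha\rfloor$ distant Gaussians shows.

To obtain error $\mathrm{poly}(1/\alpha)$ as in [IK22], take $m=m(\alpha)+2$ and $\gamma=\lambda_{m-2}-\lambda_m=\Omega(\alpha^3)$. The list then has size at most $5/(4\alpha)$.

**Application to Subspace Recovery.** Accuracy forces $\hat\mu+\operatorname{range}\hat\Sigma=\mu_*+\operatorname{range}\Sigma_*$. So the same bounds hold for exact list-decodable recovery of the affine span of the inlier distribution.

**Optimality.** Polynomials of degree $k$ are the usual proxy for algorithms running in time $\exp(\tilde O(k))$.

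**Theorem 1.6.** Fix an even $m\ge2$ and $0<\alpha<\lambda_{m-2}$. Let $d\to\infty$, $n\ge d/\alpha$ and $\mathbb Q=\mathcal N(0,I_d)^{\otimes n}$. There is a distribution $\mathbb P$, which with probability $1-o(1)$ yields a $(1-\alpha)$-corrupted Gaussian sample, such that:

1. Any list-decoder achieving item 2 of Definition 1.2, for any finite $\Delta$, distinguishes $\mathbb P$ from $\mathbb Q$ with polynomial overhead.
2. If $n=o(k(d/k)^m)$, every polynomial $f$ of degree at most $k$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}$.

For $\lambda_m<\alpha<\lambda_{m-2}$, Theorems 1.4 and 1.6 describe the same curve up to logarithmic factors.

**Remark 1.7 (Scope).** We treat $\alpha$ as fixed and do not optimize $C_1$, whereas the bounds of [IK22] are uniform in $\alpha$. We count real arithmetic operations and do not repeat their bit-complexity analysis. Their general theorem assumes sum-of-squares certificates in place of Definition 1.3, and we claim no inclusion between the two classes. Theorem 1.6 concerns a restricted class of tests, which is known to mispredict a different instance of robust subspace recovery [JV26].

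### 1.2 Comparison with Related Work

**List-decoding with unknown covariance.** Diakonikolas, Kane, Lee, Pensia and Pittas [DKLPP23] obtain $O(1/\alpha)$ candidates in time $\mathrm{poly}(d/\alpha)$. Their Frobenius error is measured relative to the estimate, so it does not detect thin directions or bound total variation distance. Certificates of anti-concentration originate in [KKK19, RY20]. They were extended beyond rotational invariance in [BKRTV24], using quasi-polynomially many samples.

**Trading samples for time.** Subexponential tradeoffs are known for random constraint satisfaction and tensor PCA [RRS17, WEM19, Has20]. The closest result is that of Guruswami, Hsieh and Raghavendra [GHR24] on distortion and planted sparse vectors in random subspaces. Subquadratic sample sizes for robust covariance estimation were obtained in [DHPT24] when the fraction of outliers tends to zero. These works do not treat a majority of adversarial outliers.

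**Borrowed ideas.** Our outer recursion follows the splitting strategy of [IK22]. Applying matrix concentration on a space of degree-$\ell$ tensors comes from [WEM19, Has20]. We also use filtering [DKKLMS16], the subspace filter of [DKKLT21], random tensor contraction [MSS16, HS17], and list reduction in the style of [DKS18]. Certifiable moment bounds under a Poincaré inequality are due to [KS17], and the Appell polynomial recursion we use appears in [LL22]. The lower bound combines moment matching [DKS17] with a low-degree computation of the kind in [MW21].

## 2 Technical Overview

Suppose the inliers are nearly isotropic, except that they almost vanish along a unit vector $v$. There is a polynomial $\pi$ of degree $m$ with $\pi(0)=1$ and $\mathbb E\,\pi(g)^2=\lambda_m$ for $g\sim\mathcal N(0,1)$. The average of $\pi(\langle v,y_i\rangle)^2$ over the data is at least about $\alpha>\lambda_m$, whatever the outliers are. We want to use this excess to find $v$.

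**The bottleneck.** With $n\ll d^m$ samples, even clean data has huge moments of order $2m$. The direction of a single sample contributes about $d^m/n$. So the moment bounds that earlier algorithms certify are false at these sample sizes.

**Damping (Section 4).** We multiply $\pi(s)^2$ by $(1-s^2/\Theta(d))^\ell$, which suppresses projections larger than $\sqrt{d/\ell}$. The damped polynomial has a positive semidefinite Gram matrix of norm $O((d/\ell)^m)$, on a space of dimension $d^{O(\ell+m)}$. Matrix concentration then needs only $\ell(d/\ell)^m\log d$ samples. The resulting bound is uniform over pseudo-expectations and over changes of coordinates. This uniformity matters because the coordinates depend on the corrupted data and may have more parameters than there are samples.

**Finding a thin direction (Section 5).** We solve a semidefinite game. One outcome identifies outliers. The other gives an explicit polynomial that is large at $v$, from which we decode a vector correlated with $v$. Repeating this on the residual approximates $v$.

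**Combining the subroutines (Sections 6 and 7).** A thin direction lets us discard mostly outliers. We branch only when every branch discards weight $\alpha n/4$, so the recursion has depth at most $4/\alpha$ for any condition number. Linear programming then shortens the list.

## 3 Preliminaries

### 3.1 Computational Model and Parameters

We use exact real arithmetic, eigendecompositions and Gaussian random bits. Semidefinite programs need only be solved to constant additive accuracy in the objective. The notation $O_\star$ hides dependence on $m,\gamma,C$ only. We choose $C_1$ last, larger than all such constants. Note that $n\ge d\ge C_1$. Set
$$\eta=\frac{\gamma}{20m},\quad t_0=\Big(\frac\eta{2C}\Big)^{3/2},\quad \omega=\eta t_0^2,\quad \delta_0=\eta^2\omega^2,\quad K=\frac1{\delta_0},\quad \zeta=\frac{\eta^3}{32m},\quad \delta_1=\frac{\zeta\delta_0^3}{64},$$
$$R^2=3d,\qquad N=(d/\ell)^\ell,\qquad \sigma^2=c_0\Big(C+\frac{d^2\log d}{n}\Big),$$
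where $c_0$ is a large absolute constant. Then $\alpha\ge40\eta$ and $N\ge\max(d,2^\ell)$. Since $m\ge2$, we also have $\sigma^2=O_\star(\ell)$. Throughout, $g\sim\mathcal N(0,1)$, and $h_j$ are its orthonormal Hermite polynomials.

### 3.2 Sum-of-Squares Preliminaries

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $v\in\mathbb R^p$ of degree at most $2\ell+8m$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of $|v|^2-1$. Evaluation at a unit vector is an example. Pseudo-expectations obey the Cauchy–Schwarz inequality. For $p\le d+1$ they form a compact convex set with a semidefinite description of size $d^{O(m)}N^{O(1)}$.

We write $f\le_{\rm sos}f'$ if $f'-f$ is a sum of squares modulo $|v|^2-1$. All such relations below have degree at most $2\ell+8m$.

### 3.3 Analytic Properties of the Sample

**Fact 3.1 ([Tro15, Theorems 6.1.1 and 4.1.1]).**

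(a) Let $X_i$ be i.i.d. $r\times r$ matrices with $0\preceq X_i\preceq bI$ and $\mathbb EX_i\preceq aI$, and let $\epsilon_i$ be independent signs. Then $\mathbb E\|\frac1n\sum(X_i-\mathbb EX_i)\|$ and $\mathbb E\|\frac1n\sum\epsilon_iX_i\|$ are at most $\sqrt{2ab\log(2r)/n}+b\log(2r)/n$.

(b) A centered symmetric $r\times r$ matrix $X$ with jointly Gaussian entries and $\mathbb EX^2\preceq I$ satisfies $\Pr[\|X\|\ge t]\le2re^{-t^2/2}$.

We treat the mean and covariance together by putting
$$\bar y_i=(1,y_i),\qquad \xi_i=(1,z_i),\qquad B_*=\begin{pmatrix}1&0\\ \mu_*&A\end{pmatrix},\qquad M_*=B_*B_*^\top .$$
Let $G=\{i: y_i=x_i,\ |\xi_i|\le R\}$. Then $\mathbb E\,\xi\xi^\top=I$, and $\bar y_i=B_*\xi_i$ for $i\in G$.

**Lemma 3.2 (Good sample).** We have $\Pr[|\xi|>R]\le8C/d$. With probability at least $0.997$, for every choice of the adversary:

- (G1) $|G|\ge(\alpha-\eta)n$.
- (G2) For every $a$, at most $\eta n$ indices have $|\langle a,\xi_i\rangle|<t_0|a|$.
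- (G3) $\frac1n\sum_{i\in G}\xi_i\xi_i^\top\preceq2I$.
- (G4) $\frac1n\sum_{i\in G}\langle Q,\xi_i\xi_i^\top-I\rangle^2\le\sigma^2\|Q\|_F^2$ for every symmetric $Q$.

**Lemma 3.3 (Test polynomials).** For every $b\in\mathbb R$ there is an explicit polynomial $\pi_b$ of degree at most $m$ with $\mathbb E\,\pi_b(g)^2\le\lambda_m$, and with $\pi_b(s)^2\ge1-\eta$ whenever $|s-b|\le\eta/(4\sqrt m)$.

Both lemmas are proved in Appendix A.

**Definition 3.4 (Views).** A *view* is the sequence $(J\bar y_i)_{i\le n}$ for a matrix $J\in\mathbb R^{p\times(d+1)}$ with $p\le d+1$. Within a view we write $y_i$ for $J\bar y_i$, and put $B=JB_*$ and $M=BB^\top$. Thus $y_i=B\xi_i$ for $i\in G$. The view is

- *bounded* if $M\preceq I$;
- *calibrated* if $M\preceq KI$ and $\|M-I\|_F\le2K\sigma/\eta$.

### 3.4 Filtering

For weights $w\in[0,1]^n$ write $w(S)=\sum_{i\in S}w_i$. A decrease of the weights is *safe* if at most an $\eta$ fraction of the removed weight lies in $G$. After any sequence of safe decreases starting from $w=\mathbf 1$, (G1) gives
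$$w(G)\ge(\alpha-2\eta)n.\tag{1}$$
To *filter* with scores $\tau_i\ge0$, where $\sum w_i\tau_i>0$, multiply each positive $w_i$ by $1-\tau_i/\max_{j:w_j>0}\tau_j$. This sets at least one more weight to zero. It is safe if $\sum_{G}w_i\tau_i\le\eta\sum_{i\le n}w_i\tau_i$.

## 4 Damped Pseudo-Moments

In this section we show that damped projections of the inliers have Gaussian pseudo-moments, unless the pseudo-expectation is large on a polynomial from a simple family.

Call a tensor *flat* if contracting any one slot with any unit vector leaves Frobenius norm at most $1$. Let $\mathcal P$ be the compact convex set of polynomials
$$P(v)=v^\top T_2v+\sum_{j=3}^{2m}\langle T_j,v^{\otimes(2j-2)}\rangle,$$
where $0\preceq T_2\preceq I$, $\operatorname{tr}T_2\le\ell$, and $T_3,\dots,T_{2m}$ are symmetric and flat. Define
$$\operatorname{pen}(\tilde{\mathbb E})=\max_{P\in\mathcal P}\tilde{\mathbb E}P,\qquad \chi(s)=\Big(1-\frac{s^2}{KR^2}\Big)^{\ell}.$$
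Taking $T_2$ of rank one shows that $\|\tilde{\mathbb E}vv^\top\|\le\operatorname{pen}(\tilde{\mathbb E})$.

**Theorem 4.1.** There is $1\le\Lambda=O_\star(1)$ such that the following holds with probability at least $0.997$. For every calibrated view, every pseudo-expectation, and all polynomials $f_1,\dots,f_n$ of degree at most $m$ with $\mathbb Ef_i(g)^2\le1$,
$$\frac1n\sum_{i\in G}\Big|\tilde{\mathbb E}\big[(f_i^2\chi)(\langle v,y_i\rangle)\big]-\mathbb Ef_i(g)^2\Big|\le\eta^2+\eta\Lambda\operatorname{pen}(\tilde{\mathbb E}).$$
For Gaussian inliers this remains true if the terms with $j\ge3$ are omitted from $\mathcal P$.

We first treat the population, and then construct the Gram matrices that transfer the result to the sample.

**Lemma 4.2 (Population moments).** Let $x=B\xi$ with $M=BB^\top\preceq KI$, and let $\tilde{\mathbb E}$ be a pseudo-expectation.

(a) $|\mathbb E\tilde{\mathbb E}\langle v,x\rangle^k|=O_\star(1)$ for $k\le4m$.

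(b) If also $\|M-I\|_F\le2K\sigma/\eta$, then $\mathbb E\big|\tilde{\mathbb E}\langle v,x\rangle^k-\mathbb Eg^k\big|=O_\star\big(\operatorname{pen}(\tilde{\mathbb E})^{1/2}\big)$ for $k\le2m$.

*Proof.* The vector $x$ has Poincaré constant at most $CK$, so all its moments are finite. Let $\kappa_j$ be its cumulant tensors, and write $\kappa_j(v)=\langle\kappa_j,v^{\otimes j}\rangle$. Define the Appell tensors $\mathcal A_k(x)$ by
$$\frac{e^{\langle\theta,x\rangle}}{\mathbb Ee^{\langle\theta,x\rangle}}=\sum_{k\ge0}\frac{\langle\mathcal A_k(x),\theta^{\otimes k}\rangle}{k!}.$$
For $k\ge1$ and symmetric $S$, we have $\mathbb E\mathcal A_k=0$ and $\partial_c\langle\mathcal A_k,S\rangle=k\langle\mathcal A_{k-1},S(e_c,\cdot)\rangle$. Induction with the Poincaré inequality gives
$$\mathbb E\langle\mathcal A_k,S\rangle^2\le(CK)^kk!^2\|S\|_F^2 .$$
Differentiating $\log\mathbb Ee^{\langle\theta,x\rangle}$ along $u$ gives $\langle\kappa_{k+1},u\otimes S\rangle=\mathbb E[\langle u,x\rangle\langle\mathcal A_k,S\rangle]$. By Cauchy–Schwarz, there is $b=O_\star(1)$ with $\|\kappa_j(u,\cdot)\|_F\le b$ for all unit $u$ and $j\le4m$. Equivalently, the $p\times p^{j-1}$ flattening $\kappa_j^\flat$ has operator norm at most $b$. Hence
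$$\kappa_j(v)^2\le_{\rm sos}|\kappa_j^\flat v^{\otimes(j-1)}|^2\le_{\rm sos}b^2.\tag{2}$$

The moment–cumulant formula expresses $\mathbb E\langle v,x\rangle^k$ as the sum, over partitions of $[k]$, of the products $\prod_{\text{blocks }I}\kappa_{|I|}(v)$. Multiplying the inequalities (2) shows that the square of each product or subproduct has pseudo-expectation $O_\star(1)$. This uses degree at most $2k\le8m$, and it proves (a).

For (b), write $\operatorname{pen}=\operatorname{pen}(\tilde{\mathbb E})$. The cumulants of $g$ are $\kappa^0_j=\mathbf 1[j=2]$. We claim that
$$\tilde{\mathbb E}(\kappa_j(v)-\kappa_j^0)^2=O_\star(\operatorname{pen})\qquad(1\le j\le2m).\tag{3}$$

- For $j=1$, use $|\kappa_1|^2\le K$ and $\|\tilde{\mathbb E}vv^\top\|\le\operatorname{pen}$.
- For $j=2$, we have $(\kappa_2(v)-1)^2\le_{\rm sos}v^\top(\kappa_2-I)^2v$. Since $\kappa_2=M-\kappa_1\kappa_1^\top$, the matrix $(\kappa_2-I)^2$ has norm at most $K^2$ and trace at most $(2K\sigma/\eta+K)^2=O_\star(\ell)$. So it is an $O_\star(1)$ multiple of an admissible $T_2$.
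- For $j\ge3$, the middle term of (2) is $\langle T,v^{\otimes(2j-2)}\rangle$ with $T=(\kappa_j^\flat)^\top\kappa_j^\flat$. Contracting any slot of $T$ with a unit $u$ leaves Frobenius norm at most $\|\kappa_j(u,\cdot)\|_F\|\kappa_j^\flat\|\le b^2$. So the symmetrization of $T/b^2$ is flat. For Gaussians these cumulants vanish.

Now replace the factors $\kappa_j(v)$ by $\kappa_j^0$ one at a time in the moment–cumulant formula. Cauchy–Schwarz and (3) give $|\mathbb E\tilde{\mathbb E}\langle v,x\rangle^k-\mathbb Eg^k|=O_\star(\sqrt{\operatorname{pen}})$. Finally, by the Poincaré inequality, Cauchy–Schwarz and (a),
$$\operatorname{Var}\big(\tilde{\mathbb E}\langle v,x\rangle^k\big)\le CKk^2\,\mathbb E\big|\tilde{\mathbb E}[\langle v,x\rangle^{k-1}v]\big|^2\le CKk^2\,\|\tilde{\mathbb E}vv^\top\|\;\mathbb E\tilde{\mathbb E}\langle v,x\rangle^{2k-2}=O_\star(\operatorname{pen}).\qquad\square$$

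**Lemma 4.3 (Gram matrices).** Let $\mathcal H=\bigoplus_{k=0}^m\operatorname{Sym}^{\ell+k}(\mathbb R^r)$ and $\Psi(a)=\bigoplus_{k=0}^m a^{\otimes(\ell+k)}$. Let $f(s)=\sum_{k\le m}c_ks^k$. For every $b\in\mathbb R^r$ with $|b|\le1$, there is $\Phi\succeq0$ on $\mathcal H$ such that, identically in $a$,
$$\Psi(a)^\top\Phi\Psi(a)=f\big(\sqrt KR\langle a,b\rangle\big)^2\big(|a|^2-\langle a,b\rangle^2\big)^\ell,\qquad\text{and}\qquad \|\Phi\|\le\sum_{k\le m}c_k^2\,k!\Big(\frac{KR^2}{\ell}\Big)^k .$$

*Proof.* Let $\Pi=bb^\top$ and $E_k=(b^\top)^{\otimes k}\otimes((I-\Pi)^{1/2})^{\otimes\ell}$. Then
$$E_ka^{\otimes(\ell+k)}=\langle a,b\rangle^k\big((I-\Pi)^{1/2}a\big)^{\otimes\ell}.$$
Expand the identity $(\Pi+(I-\Pi))^{\otimes(\ell+k)}$ into positive semidefinite terms. On a symmetric tensor $\psi$, each of the $\binom{\ell+k}k$ terms with exactly $k$ factors $\Pi$ has quadratic form $|E_k\psi|^2$. Therefore
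$$|E_k\psi|^2\le|\psi|^2\Big/\binom{\ell+k}k\le k!\,\ell^{-k}|\psi|^2 .$$
Define $E(\psi_0,\dots,\psi_m)=\sum_kc_k(\sqrt KR)^kE_k\psi_k$ and $\Phi=E^\top E$. The identity follows from the first display. The norm bound follows from the second by Cauchy–Schwarz. $\square$

*Proof of Theorem 4.1.* The polynomials $\varphi_j(s)=(s+j)^{2m}$, $0\le j\le2m$, form a basis of the polynomials of degree at most $2m$. By equivalence of norms, each $f_i^2$ has coefficients $O_\star(1)$ in this basis. So it suffices to treat each $\varphi=\varphi_j$.

Let $c=\mathbb E\varphi(g)$. For each $p\le d+1$, each $B$ with $p$ rows and $BB^\top\preceq KI$, and each $\tilde{\mathbb E}$, define
$$F(\xi)=\mathbf 1[|\xi|\le R]\cdot\tilde{\mathbb E}\big[(\varphi\chi)(\langle v,B\xi\rangle)\big].$$

*Population bound.* Let $|\xi|\le R$, $s=\langle v,B\xi\rangle$ and $t=s^2/(KR^2)$. Then $0\le_{\rm sos}t\le_{\rm sos}1$. The identities
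$$1-\chi=t\sum_{i<\ell}(1-t)^i,\qquad \ell t-(1-\chi)=t^2\sum_{i<\ell}\sum_{i'<i}(1-t)^{i'}$$
give $0\le_{\rm sos}1-\chi\le_{\rm sos}\ell t$. Since $\varphi$ is a square, Lemma 4.2(a) gives $\mathbb EF=O_\star(1)$. If $B$ comes from a calibrated view, Lemma 4.2 also gives
$$\mathbb E|F-c|\le\mathbb E|\tilde{\mathbb E}\varphi(s)-c|+\ell\,\mathbb E\tilde{\mathbb E}[\varphi(s)t]+c\Pr[|\xi|>R]=O_\star\big(\sqrt{\operatorname{pen}}+\ell/d\big).\tag{4}$$

*One matrix for all views.* Put $r=d_0+d+2$ and
$$a(v)=\big(K^{-1/2}B^\top v,\ (I-BB^\top/K)^{1/2}v,\ 0\big)\in\mathbb R^r,$$
so that $|a(v)|^2=|v|^2$. For $|\xi|\le R$, let $\Phi(\xi)$ be the matrix of Lemma 4.3 for $f(s)=(s+j)^m$ and $b=(\xi/R,0)$. Otherwise let $\Phi(\xi)=0$. Then
$$F(\xi)=\langle\rho,\Phi(\xi)\rangle,\qquad \rho=\tilde{\mathbb E}\,\Psi(a(v))\Psi(a(v))^\top\succeq0,\qquad\operatorname{tr}\rho=m+1 .$$
The matrix $\Phi(\xi)$ depends on neither $B$ nor $\tilde{\mathbb E}$, and $\|\Phi(\xi)\|\le\beta=O_\star((d/\ell)^m)$.

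*Uniform convergence.* Let $\bar\Phi=I+\mathbb E\Phi(\xi)$ and $X_i=\bar\Phi^{-1/2}\Phi(\xi_i)\bar\Phi^{-1/2}$. Then $0\preceq X_i\preceq\beta I$ and $\mathbb EX_i\preceq I$. Every $\rho$ above satisfies $\langle\rho,\bar\Phi\rangle=m+1+\mathbb EF=O_\star(1)$. Symmetrization and the Rademacher contraction inequality give
$$\mathbb E\sup_F\Big[\frac1n\sum_i|F(\xi_i)-c|-\mathbb E|F-c|\Big]\le2\,\mathbb E\sup_F\frac1n\sum_i\epsilon_iF(\xi_i)\le O_\star(1)\,\mathbb E\Big\|\frac1n\sum_i\epsilon_iX_i\Big\| .$$
The same holds with the absolute value of the bracket, up to a factor $2$ and an additive $O_\star(n^{-1/2})$. Since $\log\dim\mathcal H=O_\star(\ell\log d)$, Fact 3.1(a) and the assumption on $n$ bound all of this by $O_\star(C_1^{-1/2})$.

Apply Markov's inequality for each $j$ and combine with (4). With probability $0.997$, the left side in the theorem is always $O_\star(\sqrt{\operatorname{pen}}+C_1^{-1/2})$. By the AM–GM inequality, the first term is at most $\eta^2/2+\eta\Lambda\operatorname{pen}$ for a suitable $\Lambda=O_\star(1)$. The second is at most $\eta^2/2$ when $C_1$ is large. $\square$

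In Sections 5–7 we condition on the events of Lemma 3.2 and Theorem 4.1. The remaining probabilities refer to the algorithm's randomness. All time and list-size bounds hold on every input.

## 5 Finding a Thin Direction

The following theorem is the main algorithmic step.

**Theorem 5.1.** Given a view and a symmetric matrix $\hat M$, one can compute a list $U$ of $(N\log n)^{O_\star(1)}$ unit vectors in time $n^{O(1)}N^{O_\star(1)}$, with the following guarantee. Suppose the view is bounded, $\|\hat M-M\|_F\le2\sigma/\eta$, and $\lambda_{\min}(M)\le\delta_1$. Then, with probability at least $1-n^{-2}$, some $u\in U$ has $u^\top Mu\le\delta_0$.

We first decode polynomials in $\mathcal P$. Put $c=\gamma/(4m\Lambda)$ and $c_1=c^{3/2}/8$.

**Lemma 5.2 (Decoding).** Given $P\in\mathcal P$, one can list $N^{O_\star(1)}\log n$ unit vectors, in time $N^{O_\star(1)}\log n$, with the following guarantee. For any fixed unit $e$ with $P(e)\ge\gamma/(2\Lambda)$, with probability at least $1-n^{-3}$, some listed vector $a$ has $\langle a,e\rangle\ge c_1$.

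*Proof.* One of the terms of $P$ is at least $c$ at $e$. We produce a list for each term.

*The quadratic term.* Let $V$ be spanned by the eigenvectors of $T_2$ with eigenvalue at least $c/2$. Then $\dim V\le2\ell/c$. If $e^\top T_2e\ge c$, the projection of $e$ satisfies $|\Pi_Ve|^2\ge c/2$. List a $\frac12$-net of the unit sphere of $V$, of size $2^{O(\dim V)}$. One of its points has inner product at least $\frac78\sqrt{c/2}\ge c_1$ with $e$.

*A flat term $T$ of order $k$.* Suppose $\langle T,e^{\otimes k}\rangle\ge c$. Draw a standard Gaussian tensor $Z$ of order $k-2$, and contract to obtain a symmetric matrix $T[Z]$. List its eigenvectors, with both signs.

Write $Z=g_0e^{\otimes(k-2)}+Z'$, with $g_0$ standard normal and independent of $Z'$. Let $S=T[e^{\otimes(k-2)}]$, so $e^\top Se\ge c$. Flatness gives $\|S\|_F\le1$ and $\mathbb E\,T[Z']^2\preceq\mathbb E\,T[Z]^2\preceq I$.

Let $t=\sqrt{2\log4p}$. By Fact 3.1(b), with probability $d^{-O_\star(1)}$ both $\|T[Z']\|\le t$ and $g_0\ge8t/c$. In that case $\tilde S=T[Z]/g_0$ satisfies $\|\tilde S-S\|\le c/8$. By Weyl's inequality, $\tilde S$ has at most $8/c^2$ eigenvalues above $c/2$. Since $\|\tilde S\|\le2$ and $e^\top\tilde Se\ge7c/8$, the projection of $e$ onto their eigenvectors has squared length at least $3c/16$. So one of these eigenvectors $a$ has $\langle a,e\rangle^2\ge c^3/64=c_1^2$. Repeat $d^{O_\star(1)}\log n$ times. $\square$

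> **Algorithm 5.3 (Correlate).**
> **Given:** a view and a vector $u\in\mathbb R^p$.
> 1. Set $w_i=\mathbf 1[|y_i|^2\le KR^2]$, $b_i=-\langle u,y_i\rangle$ and $q_i(v)=(\pi_{b_i}^2\chi)(\langle v,y_i\rangle)$.
> 2. Consider the bilinear game in which $\tilde{\mathbb E}$ maximizes and $P\in\mathcal P$ minimizes
> $$\tilde{\mathbb E}\Big[\frac1n\sum_iw_i(q_i-\lambda_m)-\Lambda P\Big].$$
> Compute a pair $(\tilde{\mathbb E},P)$ with duality gap at most $\eta$.
> 3. If the payoff of this pair is at least $2\eta$, filter with $\tau_i=(\tilde{\mathbb E}q_i-\lambda_m)_+$ and return to Step 2.
> 4. Otherwise output the list of Lemma 5.2 for $P$.

Both strategy sets are compact and convex, with semidefinite descriptions. So the minimax theorem applies, and Step 2 takes time $n^{O(1)}d^{O(m)}N^{O(1)}$.

**Lemma 5.4.** Suppose the view is calibrated, and $e$ is a unit vector with $(e+u)^\top M(e+u)\le\zeta$. With probability at least $1-n^{-3}$, Algorithm 5.3 lists a unit vector $a$ with $\langle a,e\rangle\ge c_1$.

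*Proof.* Step 1 removes no index of $G$. In Step 3, $\tilde{\mathbb E}$ earns at least $\eta$ against every element of $\mathcal P$, so
$$\frac1n\sum_iw_i\tau_i\ge\eta+\Lambda\operatorname{pen}(\tilde{\mathbb E})>0 .$$
By Lemma 3.3 and Theorem 4.1, $\frac1n\sum_G\tau_i\le\eta(\eta+\Lambda\operatorname{pen}(\tilde{\mathbb E}))$. Thus every filtering step is safe. There are at most $n$ of them, and (1) holds at the end.

In Step 4, $P$ concedes at most $3\eta$ to every pseudo-expectation, including evaluation at $e$. Hence
$$\Lambda P(e)\ge\frac1n\sum_iw_iq_i(e)-\lambda_m-3\eta .$$
By Step 1, $q_i(e)\ge0$ whenever $w_i>0$. So it suffices to bound the contribution of $G$.

By (G3), $\frac1n\sum_G(\langle e,y_i\rangle-b_i)^2\le2\zeta$. Therefore all but $\eta n$ indices of $G$ satisfy
$$|\langle e,y_i\rangle-b_i|\le\sqrt{2\zeta/\eta}=\eta/(4\sqrt m).$$
For these, Lemma 3.3 gives $q_i(e)\ge1-\eta-(1-\chi(\langle e,y_i\rangle))$. Again by (G3),
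$$\frac1n\sum_{i\in G}\big(1-\chi(\langle e,y_i\rangle)\big)\le\frac{2\ell}{R^2}\le\eta .$$
With (1), this gives $\frac1n\sum_iw_iq_i(e)\ge\alpha-5\eta$. So $\Lambda P(e)\ge\gamma-8\eta\ge\gamma/2$, and Lemma 5.2 applies. $\square$

*Proof of Theorem 5.1.* *Calibration.* Put an orthonormal eigenbasis of $\hat M$ into $U$. If none of these vectors satisfies the conclusion, the diagonal entries of $M$ in this basis lie in $[\delta_0,1]$. Let $\tilde M$ be $\hat M$ with its eigenvalues clipped to $[\delta_0,1]$. Comparing entries in this basis gives $\|\tilde M-M\|_F\le2\sigma/\eta$.

The view $\tilde M^{-1/2}y_i$, with matrix $M'=\tilde M^{-1/2}M\tilde M^{-1/2}$, is therefore calibrated. Write $|x|_{M'}=\sqrt{x^\top M'x}$ and $\varrho=\delta_0/4$. Since $\lambda_{\min}(M')\le\delta_1/\delta_0$, there is a unit $v$ with
$$|v|_{M'}\le\varrho\sqrt\zeta/2 .$$

*Refinement.* Let $\Theta$ be a grid of $[1,1/\varrho]$ with spacing $\sqrt{\zeta/K}/4$. Build a tree of vectors with root $0$ and depth $\lceil(c_1\varrho)^{-2}\rceil$. The children of $u$ are the vectors $u+c_1\varrho a$, where $\vartheta\in\Theta$ and $a$ is listed by Algorithm 5.3 on the new view and the vector $\vartheta u$. For every nonzero node $u$, add the normalization of $\tilde M^{-1/2}u$ to $U$. The depth and $|\Theta|$ are $O_\star(1)$, and $(\log n)^{O_\star(1)}=O_\star(n)$. This gives the size and time bounds.

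Suppose a node $u$ has $r=|v-u|\in(\varrho,1]$, so that $|u|\le 2$. Let $e=(v-u)/r$, and let $\vartheta$ be the grid point nearest to $1/r$. Then $e+\vartheta u=v/r+(\vartheta-1/r)u$, so
$$|e+\vartheta u|_{M'}\le\frac{\sqrt\zeta}2+\frac{\sqrt{\zeta/K}}4\cdot2\sqrt K=\sqrt\zeta .$$
By Lemma 5.4, except with probability $n^{-3}$, some child $u'$ satisfies
$$|v-u'|^2\le r^2-2c_1^2\varrho r+c_1^2\varrho^2\le r^2-c_1^2\varrho^2 .$$
Follow such children from the root. With probability at least $1-n^{-2}$ we reach a node with $|v-u|\le\varrho$. This node satisfies $|u|_{M'}\le\varrho\sqrt\zeta/2+\varrho\sqrt K\le\sqrt{\delta_0}/2$ and $|\tilde M^{-1/2}u|\ge|u|\ge\frac12$. So the vector it contributes to $U$ satisfies the conclusion. $\square$

## 6 List-Decoding the Second Moment with Spectral Accuracy

We now compute a long list containing an approximation to $M_*$. For $H\succeq0$ let $\|Q\|_H=\|H^{1/2}QH^{1/2}\|_F$. For $\Delta\geq1$, call $H$ and $H'$ *$\Delta$-close* if
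$$H/\Delta\preceq H'\preceq\Delta H\qquad\text{and}\qquad|\langle Q,H-H'\rangle|\le\Delta\sigma\min(\|Q\|_H,\|Q\|_{H'})\ \text{ for all symmetric }Q .$$
Closeness is preserved by every map $H\mapsto SHS^\top$. Also, $H'\preceq\Delta H$ implies $\|Q\|_{H'}\le\Delta\|Q\|_H$. So $\Delta$-closeness followed by $\Delta'$-closeness gives $2\Delta\Delta'$-closeness.

**Theorem 6.1.** In time $n^{O(1)}N^{O_\star(1)}$ one can compute a list $\mathcal L$ of positive semidefinite matrices which, with probability at least $1-4/n$, contains a matrix $\Delta_0$-close to $M_*$, where $\Delta_0=2/(\eta\delta_1)$.

The rough estimate required by Theorem 5.1 comes from the subspace filter of [DKKLT21]. We include the argument.

**Lemma 6.2 (Rough estimate).** Given a view, one can compute $O_\star(\log n)$ symmetric matrices in time $O_\star(n^{O(1)})$. If the view is bounded, then with probability at least $1-n^{-2}$ one of them is within $2\sigma/\eta$ of $M$ in Frobenius norm.

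*Proof.* Regard $a_i=y_iy_i^\top$ as vectors in the Euclidean space of symmetric matrices. By (G4) and $\|B\|\le1$,
$$\frac1n\sum_{i\in G}(a_i-M)^{\otimes2}\preceq\sigma^2I.\tag{5}$$
Let $k=\lceil2/\eta\rceil$, and start with $w=\mathbf 1$. While $\mathcal W=\frac1n\sum w_ia_i^{\otimes2}$ has $k$ eigenvalues $s_1,\dots,s_k>k\sigma^2$, with eigenvectors $e_j$, filter with $\tau_i=\sum_{j\le k}\langle e_j,a_i\rangle^2/s_j$.

The total score $\frac1n\sum w_i\tau_i$ equals $k$. Let $\bar a$ be the weighted mean over $G$. The contribution of $G$ to $\mathcal W$ is $\frac{w(G)}n\bar a^{\otimes2}$ plus a centered part, which is at most $\sigma^2I$ by (5). The first part has rank one and is at most $\mathcal W$, so it contributes at most $1$ to the score. The second also contributes at most $1$. Since $2/k\le\eta$, the step is safe.

At termination, let $V$ be spanned by the eigenvectors with eigenvalue above $k\sigma^2$, so $\dim V<k$. Since $w(G)\ge\alpha n/2$, we have
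$$|\Pi_{V^\perp}\bar a|^2\le2k\sigma^2/\alpha,\qquad |\bar a-M|^2\le2\sigma^2/\alpha .$$
By (5) and Markov's inequality, at least $\alpha n/2$ indices have $|\Pi_V(a_i-M)|^2\le4k\sigma^2/\alpha$. For these, $|\Pi_Va_i-M|\le5\sigma\sqrt{k/\alpha}\le2\sigma/\eta$. Output $\Pi_Va_i$ for $O(\alpha^{-1}\log n)$ random indices. $\square$

> **Algorithm 6.3 (Explore).**
> **Given:** weights $w$, initially $\mathbf 1$. All calls add to a common list $\mathcal L$.
> 1. If $w([n])<\alpha n/2$, stop. Otherwise write $\frac1{\omega n}\sum w_i\bar y_i\bar y_i^\top=SS^\top$ with $S$ of full column rank, and use the view $y_i=S^\dagger\bar y_i$.
> 2. Run Lemma 6.2. For each output $\hat M$, add $S\hat M_{\rm clip}S^\top$ to $\mathcal L$, where $\hat M_{\rm clip}$ has its eigenvalues clipped to $[\delta_1,1]$. Run Theorem 5.1 with each $\hat M$, and let $U$ be the union of the lists.
> 3. For $u\in U$ let $Z_u=\{i:\langle u,y_i\rangle^2>\omega^2/2\}$. If some $u$ has $w(Z_u)<\alpha n/4$, filter with $\tau_i=\langle u,y_i\rangle^2$ and return to Step 1.
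> 4. Otherwise, for each $u\in U$, call Explore with the weights on $Z_u$ set to zero.

The subroutines in Step 2 receive all $n$ points of the view and use their own weights.

*Proof of Theorem 6.1.* *Running time.* Each call filters at most $n$ times. Each recursive call removes weight at least $\alpha n/4$, so the depth is at most $4/\alpha$. The branching factor is $(N\log n)^{O_\star(1)}$. This gives the time bound.

For correctness, consider a pass whose weights were reached by safe decreases.

*The view is bounded.* By (1) and (G2), for every $v$,
$$\frac1n\sum_iw_i\langle v,\bar y_i\rangle^2\ge(\alpha-3\eta)t_0^2\,v^\top M_*v\ge\omega\,v^\top M_*v .$$
So $M_*\preceq SS^\top$, which gives $M\preceq I$ and $M_*=SMS^\top$. By construction, $\frac1n\sum w_iy_iy_i^\top=\omega I$.

*Step 3 is safe for every $u$ that triggers it.* If $w(Z_u)<\alpha n/4$, then more than $\eta n$ indices of $G$ lie outside $Z_u$. By (G2), $u^\top Mu\le\omega^2/(2t_0^2)=\eta\omega/2$. By (G3), the score of $G$ is at most $\eta\omega n$. The total score is $\omega n$.

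*Step 4 has a safe branch if $\lambda_{\min}(M)\le\delta_1$.* Except with probability $2n^{-2}$, some $u\in U$ has $u^\top Mu\le\delta_0$. By (G3) and Markov's inequality,
$$|Z_u\cap G|\le4\delta_0n/\omega^2=4\eta^2n\le\eta\,w(Z_u).$$

Follow safe decreases from the root for as long as $\lambda_{\min}(M)\le\delta_1$. By (1), Step 1 never stops on this path. Each decrease sets a weight to zero. So within $n$ passes we reach one with $\delta_1I\preceq M\preceq I$. With probability at least $1-4/n$, all the subroutine calls we rely on succeed, including Lemma 6.2 in this last pass.

Clipping is the Frobenius projection onto the convex set $\{X:\delta_1I\preceq X\preceq I\}$, which contains $M$. So some $\hat M_{\rm clip}$ in this set is within $2\sigma/\eta$ of $M$, and hence is $\Delta_0$-close to $M$. Conjugating by $S$ finishes the proof. $\square$

## 7 List-Decodable Mean and Covariance Estimation

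It remains to shorten the list and extract the parameters. Put $\Gamma=\Delta_0/\omega$ and $\Delta_1=4\Delta_0\Gamma^3$.

### 7.1 Shortening the List

**Lemma 7.1.** In time $\mathrm{poly}(n,|\mathcal L|)$ one can select at most $1/(\alpha-\gamma)$ members of $\mathcal L$ such that, if some $H_*\in\mathcal L$ is $\Delta_0$-close to $M_*$, then a selected matrix is $\Delta_1$-close to $M_*$.

*Proof.* A *rare set for $H$* is the set of indices $i$ satisfying one fixed inequality of one of the forms
$$\langle u,\bar y_i\rangle^2>\Gamma u^\top Hu,\qquad\langle u,\bar y_i\rangle^2<u^\top Hu/\Gamma,\qquad|\langle Q,\bar y_i\bar y_i^\top-H\rangle|>\Gamma\sigma\|Q\|_H .$$
For $H=H_*$ these imply, respectively,
$$\langle u,\bar y_i\rangle^2>u^\top M_*u/\omega,\qquad \langle u,\bar y_i\rangle^2<\omega\, u^\top M_*u,\qquad |\langle Q,\bar y_i\bar y_i^\top-M_*\rangle|>(\omega^{-1}-1)\sigma\|Q\|_{M_*}.$$
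By (G3), (G2) and (G4) respectively, every rare set for $H_*$ contains at most $\eta n$ indices of $G$.

Call $H,H'$ *far* if they are not $2\Gamma^3$-close. For every far pair we compute a rare set for each member, such that the two sets cover $[n]$.

- Suppose $u^\top H'u>\Gamma^2u^\top Hu$ for some $u$, possibly after exchanging $H$ and $H'$. Use the first form for $H$ and the second for $H'$.
- Otherwise $H/\Gamma^2\preceq H'\preceq\Gamma^2H$, so the second condition of closeness fails. It fails at $Q=H^\dagger(H-H')H^\dagger$ or at the analogous matrix for $H'$, since these maximize the two relevant ratios. Then $|\langle Q,H-H'\rangle|>\Gamma\sigma(\|Q\|_H+\|Q\|_{H'})$. Use the third form for both.

Keep $H$ if there are weights $w^H\in[0,1]^n$ of total at least $(\alpha-\eta)n$ that give weight at most $\eta n$ to each rare set computed for $H$. This is a linear program, and $\mathbf 1_G$ is feasible for $H_*$. Select a maximal pairwise far family among the kept matrices. Some member is $2\Gamma^3$-close to $H_*$, and hence $\Delta_1$-close to $M_*$.

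Distinct members satisfy $\sum_i\min(w_i^H,w_i^{H'})\le2\eta n$. Suppose the family had $k=\lfloor1/(\alpha-\gamma)\rfloor+1$ or more members, and take $k$ of them. Since $\alpha-\gamma\ge\lambda_m\ge1/(m+1)$, we have $k\le m+2$, so $k\eta\le\gamma$. Bonferroni's inequality gives
$$n\ge\sum_i\max_Hw_i^H\ge k(\alpha-\eta)n-\binom k2\,2\eta n=k(\alpha-k\eta)n>n,$$
a contradiction. $\square$

### 7.2 Proof of Main Theorem

*Proof of Theorem 1.4.* Run Theorem 6.1 and Lemma 7.1. With probability at least $1-0.006-4/n\ge0.99$, some selected $H$ is $\Delta_1$-close to $M_*$.

Every matrix in $\mathcal L$ has a positive top-left entry $h$. Define $(\hat\mu,\hat\Sigma)$ by completing the square:
$$(t,v)^\top H(t,v)=h(t+\langle\hat\mu,v\rangle)^2+v^\top\hat\Sigma v .$$
The corresponding form for $M_*$ is $(t+\langle\mu_*,v\rangle)^2+v^\top\Sigma_*v$. Minimizing both over $t$ gives $\Sigma_*/\Delta_1\preceq\hat\Sigma\preceq\Delta_1\Sigma_*$. Taking $t=-\langle\hat\mu,v\rangle$ gives
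$$\langle\hat\mu-\mu_*,v\rangle^2\le\Delta_1v^\top\hat\Sigma v\le\Delta_1^2v^\top\Sigma_*v .$$

Now conjugate by the matrix $(-\mu_*\ \ I)$. This shows that $\hat\Sigma+h(\hat\mu-\mu_*)(\hat\mu-\mu_*)^\top$ is $\Delta_1$-close to $\Sigma_*$. Since $h\le\Delta_1$,
$$\|\Sigma_*^{\dagger/2}(\hat\Sigma-\Sigma_*)\Sigma_*^{\dagger/2}\|_F\le\Delta_1\sigma+\Delta_1^3 .$$
We have $\Delta_1=(Cm/\gamma)^{O(1)}$, so the accuracy claim follows from the definition of $\sigma$. The running time is $n^{O(1)}N^{O_\star(1)}$.

For Gaussians with $\ell=1$, omit the tensor terms from $\mathcal P$, as Theorem 4.1 permits. Lemma 5.2 then lists $O_\star(1)$ vectors, so $|U|=O_\star(d\log n)$ in Algorithm 6.3. The recursion depth is at most $4/\alpha\le4(m+1)$, and each game has size $d^{O(m)}$. The total time is $O_\star(1)\,n^{O(1)}d^{O(m)}$. $\square$

## 8 The Low-Degree Lower Bound

The lower bound uses a one-dimensional law with a large atom that matches $2m-1$ Gaussian moments.

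**Lemma 8.1.** Let $m\ge2$ be even and $\alpha<\lambda_{m-2}$. There is a law $\nu$ on $\mathbb R$ with $\nu(\{0\})>\alpha$ such that the numbers $a_j=\mathbb E_\nu h_j$ are bounded and vanish for $1\le j<2m$.

*Proof.* Let $J$ be the weighted adjacency matrix of the path $0,1,\dots,m$. The edge $\{j-1,j\}$ has weight $\sqrt j$ for $j<m$, and the last edge has weight $\beta$. Let $\nu$ be the spectral measure of $J$ at vertex $0$.

The moments of $\nu$ are weighted counts of closed walks from $0$. By the recurrence $sh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$, the Gaussian moments are the same counts on the infinite path with weights $\sqrt j$. A closed walk of length less than $2m$ never reaches vertex $m$. So the moments agree through order $2m-1$.

Since $h_{m-1}(0)=0$, the vector
$$\big(h_0(0),\dots,h_{m-1}(0),\,-\sqrt{m-1}\,h_{m-2}(0)/\beta\big)$$
lies in $\ker J$, and its first entry is $1$. By (6) in Appendix A, its squared norm tends to $1/\lambda_{m-2}$ as $\beta\to\infty$. So $\nu(\{0\})>\alpha$ for large $\beta$. The $a_j$ are bounded because $\nu$ has finite support and $|h_j(s)|\le2e^{s^2/4}$ by Cramér's inequality. $\square$

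Mixing $\nu$ with a small amount of $\mathcal N(0,1)$ preserves these properties, so the instance need not be discrete.

*Proof of Theorem 1.6.* Under $\mathbb P$, draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Then draw $x_i\sim\mathcal N(0,I-vv^\top)$ and $s_i\sim\nu$ independently, and set $y_i=x_i+s_iv$. With probability $1-o(1)$, at least $\alpha n$ indices have $y_i=x_i$.

For part 1, accept if the range of some listed $\hat\Sigma$ is a proper subspace containing at least $\alpha n$ input points. Under $\mathbb P$, an accurate candidate has range $v^\perp$. Under $\mathbb Q$, almost surely no proper subspace contains $d$ points.

For part 2, condition on $v$. Then
$$\mathbb E\,e^{\langle\theta,y\rangle-|\theta|^2/2}=\sum_j\frac{a_j\langle\theta,v\rangle^j}{\sqrt{j!}} .$$
So the orthonormal Hermite polynomial with multi-index $\beta$, $|\beta|=j$, has mean $a_j\sqrt{j!/\beta!}\,v^\beta$. By Parseval's identity, the largest value of $(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2/\operatorname{Var}_{\mathbb Q}f$ in degree $k$ is
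$$\sum_{t=1}^k\mathbb E\langle v,v'\rangle^t\cdot[z^t]\,\phi(z)^n,\qquad\phi(z)=\sum_ja_j^2z^j,$$
where $v'$ is an independent copy of $v$.

We have $0\le\mathbb E\langle v,v'\rangle^t\le(t/d)^{t/2}$. Let $b=\sup_j a_j^2$. The coefficients of $\phi$ are nonnegative, so the $t$-th coefficient of $\phi^n$ is at most $z^{-t}\exp(2bnz^{2m})$ for every $0<z\le\frac12$.

By assumption $nk^{m-1}/d^m\to0$. Since $n\ge d$, also $k/d\to0$. Fix $r>2$ and take $z=r\sqrt{t/d}$. For large $d$, the $t$-th term is at most
$$r^{-t}\exp\big(2br^{2m}\,t\cdot nk^{m-1}/d^m\big)\le(2/r)^t .$$
The sum is therefore at most $2/(r-2)$, and $r$ was arbitrary. $\square$

## A Deferred Proofs

*Proof of Lemma 3.2.* For symmetric $Q$, the Poincaré inequality gives
$$\operatorname{Var}(\xi^\top Q\xi)\le4C\,\mathbb E|Q\xi|^2=4C\|Q\|_F^2 .$$
Take $Q=I$. Since $\mathbb E|\xi|^2\le2d$, Chebyshev's inequality gives $\Pr[|\xi|>R]\le8C/d$. Markov's inequality then gives (G1), except with probability $8C/(\eta d)$.

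For (G2), let $a=(a_0,a')$ be a unit vector. If $|a'|\ge t_0^{1/3}$, anti-concentration gives $\Pr[|\langle a,\xi\rangle|<t_0]\le Ct_0^{2/3}=\eta/2$. Otherwise $|a_0|\ge3/4$, and the event forces $|\langle a',z\rangle|\ge1/2$. This has probability at most $4t_0^{2/3}\le\eta/2$. Slabs have VC dimension $O(d)$ and $n\ge C_1d$, so the VC theorem gives (G2).

For (G3), apply Fact 3.1(a) to $\xi\xi^\top\mathbf 1[|\xi|\le R]$, with $a=1$ and $b=3d$. For (G4), apply it to $(\xi\xi^\top-I)^{\otimes2}\mathbf 1[|\xi|\le R]$ on the space of symmetric matrices, with $a=4C$ and $b=O(d^2)$. In both cases finish with Markov's inequality, and note that restricting to $G$ only decreases the sum. For large $c_0$ and $C_1$, the total failure probability is at most $0.003$. $\square$

*Proof of Lemma 3.3.* We use the classical Christoffel polynomials. Let $\mathbf h=(h_0,\dots,h_m)$ and $k(s)=|\mathbf h(s)|^2$. Set
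$$\pi_b(s)=\langle\mathbf h(s),\mathbf h(b)\rangle/k(b).$$
Then $\pi_b(b)=1$ and $\mathbb E\,\pi_b(g)^2=1/k(b)$.

Since $h_j'=\sqrt j\,h_{j-1}$, we have $|\mathbf h'|\le\sqrt m\,|\mathbf h|$. Grönwall's inequality gives $|\mathbf h(s)-\mathbf h(b)|\le(e^{\sqrt m|s-b|}-1)|\mathbf h(b)|$. On the stated interval, $|\pi_b(s)-1|\le e^{\eta/4}-1\le\eta/2$, so $\pi_b(s)^2\ge1-\eta$.

It remains to show that $k(b)\ge1/\lambda_m$. Let $f=h_{m+1}$. The Christoffel–Darboux formula reads $k=f'^2-ff''$. For every even $m\ge0$ it gives
$$\sum_{j\le m}h_j(0)^2=(m+1)h_m(0)^2=\frac{(m+1)!!}{m!!}=\frac1{\lambda_m}.\tag{6}$$
The equation $f''=sf'-(m+1)f$ gives $k'=sk-ff'$. Hence, away from the zeros of $f$,
$$k'(s)=-f(s)^2\Big(\frac{sf'(s)}{f(s)}\Big)'=f(s)^2\sum_{r:\,f(r)=0}\frac{r}{(s-r)^2}.$$
The zeros of $f$ are real, simple and symmetric about $0$. Pairing $r$ with $-r$ shows that $k'(s)\ge0$ for $s\ge0$. Since $k$ is even, $k(b)\ge k(0)=1/\lambda_m$. $\square$
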